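# Estimating the Price of Stability from a Vanishing Fraction of the Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of samples needed to estimate the price of stability (PoS) of a stochastic monotone network game grows with the number $N$ of players. Existing schemes first compute an equilibrium, which takes $\Omega(N)$ samples. We show that $o(N)$ samples suffice for every unknown network of bounded spectral norm. The estimator sees only a random set of players and the links among them. We also prove that the optimal sample complexity has the form $N/\log_h N$, where $\log_h$ is the $h$-fold iterated logarithm, and that $h$ is governed by the iteration complexity of the game. For $\mu$-strongly monotone games and small accuracy $\epsilon$, we obtain $h=\Theta(\mu^{-1}\log(1/\epsilon))$. For merely monotone games with equilibrium tolerance $\eta$ and fixed small accuracy, we obtain $h=\Theta(1/\eta)$.

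## 1 Introduction

Consider a game with $N$ players in which player $i$ chooses $x_i\in X_i\subset\mathbb R^d$ to solve
$$
\min_{x_i\in X_i}\ f_i(x_i,(Ax)_i),\qquad f_i(y,z)\triangleq\mathbb E[f_i(y,z,\xi)].\tag{1}
$$
The network $A$ is an $N\times N$ array of $d\times d$ blocks $A_{ij}$, with $A_{ii}=0$. Each $f_i$ is convex and differentiable in its first argument, with gradient $H_i$. Put $X=\prod_iX_i$ and $F(x)=(H_i(x_i,(Ax)_i))_{i}$. The Nash equilibria form the solution set $\mathrm{SOL}(X,F)$ of the variational inequality defined by $X$ and $F$.

Given local costs $g_i(y,z)=\mathbb E[g_i(y,z,\xi)]$, the social cost and the price of stability are
$$
f(x)\triangleq\frac1N\sum_{i=1}^Ng_i(x_i,(Ax)_i),\qquad
\mathrm{PoS}\triangleq\frac{\min_{x\in\mathrm{SOL}(X,F)}f(x)}{\min_{x\in X}f(x)}.\tag{2}
$$
The choice $g_i=f_i$ gives the utilitarian cost.

Jalilzadeh, Yousefian and Ebrahimi [4] introduced stochastic approximation of the PoS. Their method draws players uniformly at random and approximates the best equilibrium with $\mathcal O(N^4\epsilon^{-4})$ samples. Every method that approximates an equilibrium needs $\Omega(N)$ samples (Remark 3). The PoS, however, is a single number. We ask whether it can be estimated without ever hearing from most of the players.

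**Example (Three networks).** Keep each player with a small probability $\delta$. If $A$ averages the other players' actions, as in Cournot competition, multiplying the surviving links by $1/\delta$ restores the aggregate. If $A$ has random entries $\pm1/(3\sqrt N)$, the factor that restores the size of $(Ax)_i$ is $1/\sqrt\delta$. If $A$ is a perfect matching, most surviving players have no neighbor left, and no factor helps. A network of bounded norm can contain all three structures, so solving a rescaled subgame is not a general method.

**Existing literature.** Optimization over the equilibria of monotone problems is studied in [3, 4, 5, 6, 15]. These methods all output a full strategy profile. Under further assumptions on the network, one can avoid the full population. Networks generated by a graphon can be replaced by their limit or by a smaller sample [7, 14]. For certain linear models, local exploration and random walks give sublinear algorithms [13, 19]. In statistics, some functionals can be estimated from fewer samples than the underlying object [2, 8, 10, 18].

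**Gap in the literature.** We know of no $o(N)$ estimator of the PoS for general networks of bounded norm, and of no lower bound that relates its sample complexity to the conditioning of the game.

**Main contributions.** We show that, for large $N$, the optimal number of samples lies between $N/\log_{h_-}N$ and $N/\log_{h_+}N$, with the following orders.

| Class | $h_-$ (Theorem 2) | $h_+$ (Theorem 1) |
|---|---|---|
| Monotone, tolerance $\eta$, accuracy $\epsilon$ | $\Omega(1/\eta)$ | $\mathcal O(1/(\epsilon\eta))$ |
| $\mu$-strongly monotone, accuracy $\epsilon$ | $\Omega(\mu^{-1}\log(1/\epsilon))$ | $\mathcal O(\mu^{-1}\log(1/\epsilon))$ |

Thus estimating efficiency is strictly easier than computing an equilibrium. The number of logarithms is, up to constants, the number of extra-gradient iterations used to solve the game. In the first row this statement holds for fixed $\epsilon$. The lower bounds take $d$ polynomial in $1/\eta$ or $1/\mu$. The results are asymptotic in $N$, and they show that no fixed iterated logarithm can be saved at all accuracies.

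The upper bound simulates the iterates of the full game under heavy Gaussian noise. It uses deconvolution kernels [16], and is related to the transformations of Gaussian observations in [11]. Those transformations are approximate in total variation. Ours perturbs the signal slightly and keeps the noise exactly Gaussian, so it can be iterated with a noise level that does not have to grow with $N$. The lower bound combines chain constructions [12], moment matching [2, 10], and the second moment method for spiked matrices [1].

**Outline of the paper.** Section 2 presents the algorithm and the assumptions, and Section 3 collects preliminary facts. Section 4 analyzes the algorithm. Section 5 applies it to the PoS. Section 6 proves the lower bounds.

**Notation.** For vectors with $N$ blocks, $\langle x,y\rangle_N=N^{-1}\sum_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_N$. Gradients of $f$, strong convexity and strong monotonicity refer to this inner product. Matrix norms are spectral. We write $\mathcal P_X$ for projection, $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and $G$ for a standard Gaussian vector or matrix. The $h$-fold iterates of $\log$ and $\exp$ are $\log_h$ and $\exp_h$.

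## 2 Algorithm Outline

The algorithm applies to any computation that alternates linear maps with operations performed separately by each player.

**Definition 1 (Circuit).** A circuit of depth $T$, width $p$ and bound $B\ge1$ is a recursion in $(\mathbb R^p)^N$,
$$
x^0=0,\qquad x_i^t=\phi_i^t\big((M_tx^{t-1})_i\big),\quad t=1,\dots,T,
$$
where $\|M_t\|\le B$ and each $\phi_i^t:\mathbb R^p\to\mathbb R^p$ is $B$-Lipschitz and bounded in norm by $B$. Its *value* is the average over $i$ of the first coordinate of $x_i^T$. A *$b$-estimate* of $\phi_i^t(z)$ is a random vector $U$ with $\|U\|\le B$ and $\mathbb E\|U-\phi_i^t(z)\|^2\le b^2$.

---

**Algorithm 1** (Masked simulation of a circuit)

**Initialization.** Choose a sampling rate $\delta$ and a bandwidth $b$. Set $\sigma_0=1/\delta$ and $S_0=\emptyset$, with $Y^0$ the empty vector.

**For** $t=1,\dots,T$:

1. Set $\sigma=\sigma_t=\exp(\sigma_{t-1}^3)$ and $\beta=\sigma^{-3}$. Let $\kappa$ be the kernel of Lemma 1 for noise level $B\sigma_{t-1}$ and bandwidth $b$. Set $\Lambda=\|\kappa\|_1$.
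2. Include each player in $S_t$ independently with probability $\delta$. Let $M$ be the submatrix of $M_t$ with block rows $S_t$ and block columns $S_{t-1}$. Set
$$Z=MY^{t-1}+\sigma_{t-1}(B^2I-MM^T)^{1/2}G.$$
3. Independently for each $i\in S_t$, draw $V$ with density $|\kappa|/\Lambda$, obtain a $b$-estimate $U$ of $\phi_i^t(Z_i+V)$, and draw $Y_i^t$ with density
$$
q=\gamma_\sigma+\frac\beta\delta(\gamma_{2\sigma}-\gamma_\sigma)+\frac{(1-\beta)\Lambda\,\mathrm{sign}\,\kappa(V)}{\delta}\big(\gamma_\sigma(\cdot-U)-\gamma_\sigma\big).\tag{3}
$$

**Return** the first coordinate of $N^{-1}\sum_{i\in S_T}Y_i^T$.

---

We use the following assumptions on the game, with a fixed constant $L\ge2$.

**Assumption 1 (Problem properties).**

(i) Each $X_i$ is a nonempty closed convex subset of the unit ball, and $\|A\|\le1$.

(ii) The maps $H_i$ and $\nabla g_i$ are $L$-Lipschitz on $X_i\times\mathbb R^d$, and $\|\nabla_zg_i\|\le L$ there. At $z=0$, the quantities $\|H_i\|$, $|g_i|$ and $\|\nabla g_i\|$ are at most $L$.

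(iii) On $X$, the map $F$ is monotone, $f$ is convex, and $f\ge1$.

**Assumption 2 (Random samples).** A *call* to player $i$ reveals $X_i$ and the blocks $A_{ij},A_{ji}$ for all previously called players $j$. It also returns fresh unbiased estimates of $H_i$, $g_i$ and $\nabla g_i$ at a requested point of $X_i\times\mathbb R^d$, each with variance at most $L^2$. Calls may be chosen adaptively.

**Remark 1.** Under Assumption 1, $F$ and $\nabla f$ are $2L$-Lipschitz on $X$. Moreover $f\le2L$ and $\|\nabla f\|_N\le3L$ on $X$.

## 3 Preliminaries and Background

The PoS is discontinuous in the data. For one player with $X=[0,1]$ and $f(x)=1+x$, it equals $1$ if $F=0$ and equals $2$ if $F$ is any negative constant. In merely monotone games we therefore allow a tolerance, measured by the dual gap as in [4].

**Definition 2 (Sample complexity).** Let
$$
\mathrm{Gap}(x)=\sup_{y\in X}\langle F(y),x-y\rangle_N,\qquad
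\mathrm{PoS}_\eta=\frac{\min\{f(x):x\in X,\ \mathrm{Gap}(x)\le\eta\}}{\min_Xf}.
$$
Fix $L$, $d$ and $\epsilon,\eta,\mu\in(0,1/2]$.

- $Q_{\rm mon}(N)$ is the least number of calls with which some algorithm returns, on every game satisfying Assumptions 1 and 2, a number in $[\mathrm{PoS}_\eta-\epsilon,\ \mathrm{PoS}+\epsilon]$ with probability at least $2/3$.
- $Q_{\rm str}(N)$ is defined likewise for the interval $[\mathrm{PoS}-\epsilon,\ \mathrm{PoS}+\epsilon]$, over the games in which $F$ is $\mu$-strongly monotone and $f$ is $\mu$-strongly convex.

Let $w$ be the probability density on $\mathbb R$ proportional to $(\sin(y/4)/y)^4$. It has finite variance, and its Fourier transform $\hat w$ is even, continuously differentiable and supported in $[-1,1]$. On $\mathbb R^p$, put $w_b(v)=\prod_jb^{-1}w(v_j/b)$.

**Lemma 1 (Deconvolution kernel; cf. [16]).** For all $\sigma,b>0$ there is $\kappa:\mathbb R^p\to\mathbb R$ with $\kappa*\gamma_\sigma=w_b$ and $\|\kappa\|_1\le(Ce^{\sigma^2/b^2})^p$, where $C$ is an absolute constant.

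*Proof.* By taking products and rescaling, we may assume $p=b=1$. Define $\hat\kappa(\omega)=\hat w(\omega)e^{\sigma^2\omega^2/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\kappa\|_1=\mathcal O(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)=\mathcal O\big((1+\sigma^2)e^{\sigma^2/2}\big).\qquad\square$$

**Lemma 2 (Extra-gradient inequality [9]).** Let $\Psi$ be $4L$-Lipschitz on $X$ and $\tau=1/(8L)$. For $x\in X$, set $y=\mathcal P_X(x-\tau\Psi(x))$ and $x^+=\mathcal P_X(x-\tau\Psi(y))$. Then, for all $v\in X$,
$$
2\tau\langle\Psi(y),y-v\rangle_N\le\|x-v\|_N^2-\|x^+-v\|_N^2-\tfrac34\|x-y\|_N^2.
$$

*Proof.* Adding the two projection inequalities bounds the left side by
$$
\|x-v\|_N^2-\|x^+-v\|_N^2-\|x-y\|_N^2-\|y-x^+\|_N^2+2\tau\langle\Psi(y)-\Psi(x),y-x^+\rangle_N.
$$
The last term is at most $\frac14\|x-y\|_N^2+\|y-x^+\|_N^2$. $\square$

## 4 Performance analysis

We first check that the algorithm is well defined.

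**Lemma 3 (Positivity).** Fix $p,B,b$. For all sufficiently small $\delta$, the function $q$ in (3) is a probability density in every round.

*Proof.* Its integral is one. Since $\sigma_{t-1}\ge1/\delta$ and $\sigma=\exp(\sigma_{t-1}^3)$, Lemma 1 gives $\Lambda/\delta\le\sigma^{1/4}$ for small $\delta$. Also $\beta/\delta\le1/2$. With $u=\|y\|/\sigma$, we obtain
$$
\frac{q(y)}{\gamma_\sigma(y)}\ge\frac12+\sigma^{-3}2^{-p}e^{3u^2/8}-\sigma^{1/4}\Big(e^{Bu/\sigma+B^2/(2\sigma^2)}-1\Big).
$$
If $u\le\sqrt\sigma$, the subtracted term is $\mathcal O(\sigma^{-1/4})$. If $u>\sqrt\sigma$, it is at most $ue^u$, while the middle term is at least $u^{-6}2^{-p}e^{3u^2/8}$. In both cases the right side is positive for large $\sigma$. $\square$

The next lemma is the key step. A player who is almost never called still produces an exactly Gaussian observation of an approximation to her update.

**Lemma 4 (One masked update).** Fix $t$, $i$ and $z\in\mathbb R^p$, and let $Z_i=z+B\sigma_{t-1}G$. With probability $\delta$, generate $Y$ from $Z_i$ by step 3. Otherwise draw $Y$ from $\gamma_{\sigma_t}$. Then $Y$ has the law of $\tilde x+\sigma_tG'$, where $G'$ is a standard Gaussian independent of $\tilde x$, and
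$$
\mathbb E\|\tilde x-\phi_i^t(z)\|^2\le C_{p,B}\,(b^2+\sigma_t^{-1}).
$$

*Proof.* Let $V_0$ have density $w_b$. For any bounded measurable $\psi$, Lemma 1 gives
$$
\mathbb E[\Lambda\,\mathrm{sign}\,\kappa(V)\,\psi(Z_i+V)]=\mathbb E[\psi(z+V_0)].
$$
Let $U_0$ be a $b$-estimate of $\phi_i^t(z+V_0)$, generated by the same procedure as $U$. Averaging $(1-\delta)\gamma_\sigma+\delta q$ and applying this identity shows that $Y$ has density
$$
(1-\beta)\,\mathbb E[\gamma_\sigma(\cdot-U_0)]+\beta\gamma_{2\sigma}.
$$
So we may take $\tilde x=U_0$ with probability $1-\beta$, and $\tilde x\sim\mathcal N(0,3\sigma^2I)$ otherwise. Its mean squared error is at most $2B^2\mathbb E\|V_0\|^2+2b^2+\beta(3p\sigma^2+B^2)$. $\square$

**Proposition 1 (Sublinear evaluation of circuits).** Fix $T,p,B$ and $\epsilon'>0$, and set $\delta=(\log_{T+1}N)^{-2}$. There is $b>0$ such that, for all sufficiently large $N$, Algorithm 1 estimates the value of every circuit with these parameters with root mean squared error at most $\epsilon'$. It uses $T\delta N$ $b$-estimates in expectation.

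*Proof.* Consider a completed process in which each $i\notin S_t$ receives an independent $Y_i^t\sim\gamma_{\sigma_t}$, and step 2 uses the whole matrix $M_t$. Condition on $S_{t-1}$, $S_t$ and $(Y_i^{t-1})_{i\in S_{t-1}}$. Let $M'$ be the submatrix of $M_t$ with rows in $S_t$ and columns outside $S_{t-1}$. The restriction of $Z$ to $S_t$ is Gaussian, with the same mean as in Algorithm 1 and with covariance
$$
\sigma_{t-1}^2\big(M'M'^T+B^2I-MM^T-M'M'^T\big)=\sigma_{t-1}^2(B^2I-MM^T).
$$
Hence the sampled coordinates have the same law in both processes.

We claim that the completed $Y^t$ has the law of $\tilde x^t+\sigma_tG$, with $G$ independent of $\tilde x^t$. This holds for $t=0$ with $\tilde x^0=0$. If it holds for $t-1$, then conditionally on $\tilde x^{t-1}$,
$$Z\sim\mathcal N(M_t\tilde x^{t-1},\,B^2\sigma_{t-1}^2I).$$
The blocks of $Z$ are conditionally independent, so Lemma 4 applies to each block and proves the claim. It also shows that $e_t=(\mathbb E\|\tilde x^t-x^t\|_N^2)^{1/2}$ satisfies
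$$e_t\le B^2e_{t-1}+\big(C_{p,B}(b^2+\delta)\big)^{1/2}.$$
Thus $e_T\le\epsilon'/2$ for small $b$ and large $N$.

Write $\ell=\log_{T+1}N$. Since $\sigma_t^4\le\exp(\sigma_{t-1}^4)$, we have
$$\sigma_T^4\le\exp_T(\ell^8)\le\exp_{T+1}(\ell)=N.$$
The average of the Gaussian noise and the omitted contribution of the players outside $S_T$ each have standard deviation at most $\sigma_T/\sqrt N$. The total error is therefore at most $e_T+2N^{-1/4}$. $\square$

## 5 Approximating the price of stability

**Theorem 1 (Upper bounds).** There is a constant $C$ depending only on $L$ such that, for every $d$, all $\epsilon,\eta,\mu\in(0,1/2]$ and all sufficiently large $N$,
$$
Q_{\rm mon}(N)\le\frac N{\log_{\lceil C/(\epsilon\eta)\rceil}N},\qquad
Q_{\rm str}(N)\le\frac N{\log_{\lceil C\mu^{-1}\log(1/\epsilon)\rceil}N}.
$$
Both bounds are attained by calling players chosen uniformly at random.

*Proof.* We describe deterministic iterations for the numerator and denominator of (2), and then express them as circuits. Put $\epsilon_1=\epsilon/(100L)$.

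*Monotone games.* As in the regularized method of [15], run $J$ extra-gradient steps from $\mathcal P_X(0)$ with $\Psi=F+\theta\nabla f$, where $\theta=\eta/(4L)$. Let $\bar y$ be the average of the points $y$. Summing Lemma 2 and using monotonicity and convexity gives
$$
\langle F(v),\bar y-v\rangle_N+\theta(f(\bar y)-f(v))\le16L/J\qquad(v\in X).
$$
Taking the supremum over $v$ gives $\mathrm{Gap}(\bar y)\le16L/J+\eta/2$. Taking $v$ to be a best equilibrium $x^*$ gives $f(\bar y)\le f(x^*)+64L^2/(\eta J)$. So for some $J=\mathcal O_L(1/(\epsilon\eta))$,
$$
\min\{f(x):x\in X,\ \mathrm{Gap}(x)\le\eta\}\le f(\bar y)\le f(x^*)+\epsilon_1.
$$
With $\Psi=\nabla f$, the same number of steps approximates $\min_Xf$ within $\epsilon_1$.

*Strongly monotone games.* Take $\Psi=F$ or $\Psi=\nabla f$, and let $x^*$ solve the corresponding variational inequality. Then
$$\langle\Psi(y),y-x^*\rangle_N\ge\mu\|y-x^*\|_N^2\ge\tfrac\mu2\|x-x^*\|_N^2-\mu\|x-y\|_N^2.$$
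Lemma 2 yields the familiar contraction $\|x^+-x^*\|_N^2\le(1-\tau\mu)\|x-x^*\|_N^2$; see [17]. After $J=\mathcal O_L(\mu^{-1}\log(1/\epsilon))$ steps, the last iterate has cost within $\epsilon_1$ of $f(x^*)$.

*The circuits.* Each player stores her blocks of $x$, of $y$, of the running sum defining $\bar y$, and of one auxiliary vector. We have
$$\nabla f(x)=\nabla_yg(x,Ax)+A^T\nabla_zg(x,Ax),$$
where the partial gradients act blockwise. Hence a projected step takes two layers. The first stores $\nabla_zg_i$, and the second performs the update.

Each linear map copies the state and applies $A$ or $A^T$ to some of its components. Its $(i,j)$ block is therefore determined by $A_{ij}$ and $A_{ji}$. Each local map first projects the stored components onto their known ranges, which are $X_i$ or fixed balls. It is then bounded and Lipschitz on the whole space.

A final layer evaluates $g_i$ at the computed point, with $(Ax)_i$ projected onto the ball of radius $R=L/\epsilon_1$. This layer is also bounded and Lipschitz. The projection changes the value by at most
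$$\frac LN\sum_i(\|(Ax)_i\|-R)_+\le\frac LR\|Ax\|_N^2\le\epsilon_1.$$

We obtain two circuits of depth $T=\mathcal O(J)$, with $p$ and $B$ independent of $N$. A sample average over a number of calls independent of $N$, followed by projection onto the ball of radius $B$, gives a $b$-estimate.

Apply Proposition 1 with $\epsilon'=\epsilon_1/10$. With probability at least $0.98$, both circuit values are estimated within $\epsilon_1$. Since $1\le f\le2L$, their ratio then lies in the required interval. The expected number of calls is $\mathcal O(N/(\log_{T+1}N)^2)$. Stopping after $N/\log_{T+1}N$ calls adds $o(1)$ to the failure probability. $\square$

**Corollary 1 (Two-sided estimates).** Suppose that $\mathrm{Gap}(x)\ge\alpha\,\mathrm{dist}(x,\mathrm{SOL}(X,F))^r$ on $X$, for fixed $\alpha>0$ and $r\ge1$, with distance measured in $\|\cdot\|_N$. Then the PoS can be estimated to any fixed accuracy with $o(N)$ calls. The case $r=1$ includes weak sharpness.

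*Proof.* By Remark 1, $\mathrm{PoS}_\eta\ge\mathrm{PoS}-3L(\eta/\alpha)^{1/r}$. Apply Theorem 1 with $\eta$ small. $\square$

## 6 Lower bounds

We build a game in which a hidden signal passes through layers of players. Each layer loses only a small part of the signal's amplitude, but it reduces exponentially what a sample reveals about the signal. After enough layers, a sample cannot tell whether the next connection has been cut.

Fix an integer $K\ge2$ and a dimension $d\ge CK^3$, with $C$ a large absolute constant. There are $K$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product at most $1/K$ in absolute value. Indeed, independent uniformly random bases fail with probability at most $K^2d^2e^{-d/(2K^2)}<1$.

Let $\mathcal B_u$ consist of the $u$th basis and its negatives. Let $e_1,\dots,e_K\in\mathbb R^d$ be the unit vertices of a regular simplex, so that $\sum_ue_u=0$ and $\langle e_u,e_{u'}\rangle=-1/(K-1)$ for $u\ne u'$.

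**Lemma 5 (A nearly lossless response).** There is a $1$-Lipschitz map $\Phi$ from $\mathbb R^d$ to its unit ball such that $\Phi(az)=(1-1/K)\,a\,e_u$ for all $z\in\mathcal B_u$ and $a\in[0,1]$.

*Proof.* Consider points $az$ and $a'z'$, with $z\in\mathcal B_u$ and $z'\in\mathcal B_{u'}$. If $u=u'$, their prescribed images are within $|a-a'|\le\|az-a'z'\|$ of each other. If $u\ne u'$, the squared distance between the images is at most
$$(1-1/K)(a^2+a'^2)\le\|az-a'z'\|^2.$$
By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space. Compose this extension with projection onto the unit ball. $\square$

**Lemma 6 (Moment matching).** For every $R\ge1$ and integer $D\ge1$ there are symmetric probability measures $P_1,\dots,P_K$ on $\mathbb R^d$ such that:

(a) their moments of degree at most $D$ agree;

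(b) under $P_u$, either $z\in\mathcal B_u$ or $1<\|z\|^2\le1+RD^4$;

(c) under each $P_u$, $\mathbb E[\|z\|^2\mathbf 1_{\|z\|>1}]\le4(K+1)/R$, and $\mathbb E\|z\|^{16}$ is bounded independently of $D$.

*Proof.* Put $r_j=1+Rj^4$ for $1\le j\le D$. Let $a_j$ be the Lagrange weights satisfying $\sum_ja_j\psi(r_j)=\psi(1)$ for all polynomials $\psi$ of degree less than $D$. Then
$$
|a_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}
\le\frac{2(D!)^2}{(D-j)!(D+j)!}\,2^{1-j}\le2^{2-j}.
$$
Let $\nu_u^r$ be uniform on $\sqrt r\,\mathcal B_u$. Define $P_u$ by normalizing the nonnegative measure
$$
\nu_u^1+\sum_{j=1}^Dr_j^{-2}\Big(|a_j|\sum_{u'=1}^K\nu_{u'}^{r_j}-a_j\nu_u^{r_j}\Big).
$$
Its mass is at least one and does not depend on $u$. Parts (b) and (c) follow from the bound on $a_j$.

Odd moments vanish. For a homogeneous polynomial $\psi$ of degree $2q$, the only part of the integral that can depend on $u$ is proportional to
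$$\Big(1-\sum_ja_jr_j^{q-2}\Big)\int\psi\,d\nu_u^1.$$
For $q=0,1$, the second factor does not depend on $u$, because $\nu_u^1$ has covariance $I/d$. For $2\le q\le D+1$, the first factor is zero. $\square$

Let $\Pi$ be the uniform distribution on $\{e_1,\dots,e_K\}^n$. Fix $s>0$ and $R\ge1$. Given an input $v$ in the support of $\Pi$, a *link of degree $D$* is generated as follows. Independently for $i\le n$, draw a uniform label $u_i$ and then $z_i\sim P_{u_i}$. Set
$$
v^+=(e_{u_i})_{i\le n},\qquad W=\frac1nzv^T+\frac s{\sqrt n}G\in\mathbb R^{nd\times nd}.\tag{4}
$$
We call $v^+$ the output of the link. The next lemma bounds the mutual information between this output and a small number of rows of $W$.

**Lemma 7 (Information decay across a link).** Fix $K,d,s,R$ and let $n\to\infty$. Suppose that $Q\to\infty$, $Q=o(n)$ and $n^{-1/2}\le t=o(1)$. Let $(O,v)$ be a random pair with
$$\mathbb P(v=\cdot\mid O)\le e^{tn}\,\Pi(\cdot)\quad\text{almost surely}.\tag{5}$$
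Generate a link of degree $D=\lfloor t^{-1/13}\rfloor$ from $v$ with fresh randomness. Let $O^+$ consist of $O$ and the block rows of $W$ in a fixed set $S$ of size $Q$. Then
$$I(v^+;O^+)\le\mathcal O(n2^{-D/2})+o(1).$$

*Proof.* Rescale the rows as $Y_i=z_iv^T/(s\sqrt n)+G_i$. Let $\mathbb E_0$ denote expectation for standard Gaussian rows, and let $\mathcal L_{z,v}$ be the likelihood ratio of one row with respect to that law. With $\rho=\langle v,v'\rangle_n$, we have
$$
\mathbb E_0[\mathcal L_{z,v}\mathcal L_{z',v'}]=\exp(\rho\langle z,z'\rangle/s^2).\tag{6}
$$

*Step 1: reduction to one row.* For $i\in S$, let $\mathcal C_i$ consist of $O$, all labels except $u_i$, and, for $j\in S\setminus\{i\}$, the row $Y_j$ and the unordered pair $\{\pm z_j\}$. The triple $(u_i,z_i,G_i)$ is independent of $(\mathcal C_i,v)$. The labels are independent, and those outside $S$ do not affect $O^+$. The chain rule gives
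$$
I(v^+;O^+)\le\sum_{i\in S}I(u_i;Y_i\mid\mathcal C_i).\tag{7}
$$
By Lemma 6(c) and Markov's inequality for the fourth central moment, there is a constant $C_0$ for which the event
$$\mathcal E_i=\Big\{\sum_{j\in S\setminus\{i\}}\|z_j\|^4\le C_0Q\Big\}$$
has probability $1-\mathcal O(Q^{-2})$. This event is determined by $\mathcal C_i$. Since a label has entropy $\log K$, the complements of these events contribute $\mathcal O(1/Q)$ to (7).

*Step 2: two posterior draws of $v$ are nearly orthogonal.* Let $\pi_i$ be the conditional law of $v$ given $\mathcal C_i$. Put $r=t^{1/3}$ and $\omega_i=\pi_i^{\otimes2}(|\rho|>r)$.

Condition on all of $\mathcal C_i$ except its rows, and assume $\mathcal E_i$. The remaining unknowns are $v$ and the independent uniform signs of the $z_j$. Denote them by $\vartheta$, and let $\mathcal L_\vartheta$ be the likelihood ratio of these rows. Integrating over the conditional law of $\vartheta$, define
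$$
\bar{\mathcal L}=\int\mathcal L_\vartheta,\qquad \mathcal J=\iint\mathbf 1_{|\rho|>r}\,\mathcal L_\vartheta\mathcal L_{\vartheta'}.
$$
Then $\omega_i=\mathcal J/\bar{\mathcal L}^2$ and $\mathcal J\le\bar{\mathcal L}^2$. Therefore
$$\mathbb E[\omega_i]=\mathbb E_0[\mathcal J/\bar{\mathcal L}]\le(\mathbb E_0\mathcal J)^{1/2}.$$
Apply (6) and average over the signs, using $\cosh y\le e^{y^2/2}$. Together with (5), this gives
$$
\mathbb E_0\mathcal J\le e^{2tn}\,\mathbb E_{\Pi\otimes\Pi}\Big[\mathbf 1_{|\rho|>r}\exp\Big(\frac{C_0Q\rho^2}{2s^4}\Big)\Big].
$$
Under $\Pi\otimes\Pi$, the variable $\rho$ averages $n$ independent centered variables in $[-1,1]$. Hence $\sqrt n\rho$ is $1$-subgaussian, and $\mathbb Ee^{n\rho^2/4}\le\sqrt2$.

For large $n$ we have $C_0Q/(2s^4)\le n/8$, $2t\le r^2/16$ and $nr^2\ge n^{2/3}$. It follows that $\mathbb E_0\mathcal J\le\sqrt2e^{2tn-nr^2/8}$, and so
$$
\mathbb E[\omega_i\mathbf 1_{\mathcal E_i}]\le2\exp(-n^{2/3}/32).\tag{8}
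$$

*Step 3: one row hides its label.* Given $\mathcal C_i$ and $u_i=u$, the row $Y_i$ has likelihood ratio $\mathcal L^u=\iint\mathcal L_{z,v}\,dP_u(z)\,d\pi_i(v)$. With $\Delta=P_u-P_{u'}$, identity (6) gives
$$
\mathbb E_0(\mathcal L^u-\mathcal L^{u'})^2=\mathbb E_{\pi_i^{\otimes2}}\iint\exp(\rho\langle z,z'\rangle/s^2)\,d\Delta(z)\,d\Delta(z').
$$
For large $n$, we have $|\langle z,z'\rangle|/s^2\le(1+RD^4)/s^2\le1/r\le n^{1/6}$. When $|\rho|\le r$, the exponent lies in $[-1,1]$, and the Taylor terms of degree at most $D$ integrate to zero by Lemma 6(a). Since $|\Delta|$ has mass at most $2$,
$$
\mathbb E_0(\mathcal L^u-\mathcal L^{u'})^2\le8\cdot2^{-D}+4\exp(n^{1/6})\,\omega_i.\tag{9}
$$

Finally, if $K$ densities $p_u$ have average $\bar p$, then
$$\mathrm{KL}(p_u\|\bar p)\le\int(p_u-\bar p)^2/\bar p\le K\int|p_u-\bar p|.$$
So, for each value of $\mathcal C_i$, the information between $u_i$ and $Y_i$ is at most $K$ times the square root of the right side of (9). Take expectations, apply Jensen's inequality and (8), and sum in (7). $\square$

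We now define the games. Fix integers $k\ge3$ and $m\ge k+2$, and let $n=\lfloor N/m\rfloor$. Set
$$
\ell=\log_{k-2}N,\qquad t_0=\ell^{-1/2},\qquad t_{l+1}=\max\{n^{-1/2},\exp(-t_l^{-1/14})\}.
$$
Draw $v_0\sim\Pi$. In the *intact* distribution, for $l=1,\dots,m-1$, generate $(v_l,W_l)$ from $v_{l-1}$ by a link of degree $\lfloor t_{l-1}^{-1/13}\rfloor$. In the *cut* distribution, do the same, except that link $k+1$ takes an independent $v_k'\sim\Pi$ as its input.

The players form layers $0,\dots,m-1$ of size $n$, and their strategy sets are unit balls. The remaining players have strategy set $\{0\}$ and zero individual cost. The only nonzero parts of $A$ are the matrices
$$A_l=(1-1/K)^2W_l$$
from layer $l-1$ to layer $l$. In layer $0$ we take $f_i(y,z)=\frac12\|y\|^2-\langle y,v_{0,i}\rangle$. In the other layers we take $f_i(y,z)=\frac12\|y\|^2-\langle y,\Phi(z)\rangle$.

Each $g_i$ will be either $1$ or $1+\|y\|^2$, depending only on the layer. Thus $\min_Xf=1$. All calls are answered without noise.

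**Proposition 2 (The cut is invisible).** For any algorithm making at most $N/\log_{k-2}N$ calls, the laws of its output under the intact and cut distributions are at total variation distance $o(1)$.

*Proof.* Let $Q=\lfloor N/\ell\rfloor$. Both distributions are invariant under permutations within layers, and calls reveal only data indexed by called players. We may therefore assume that each newly called player is the first uncalled player of her layer.

We give the algorithm more than this: the first $Q$ blocks of $v_0$, and the first $Q$ complete block rows of every $W_l$. Let $O_l$ denote these data up to layer $l$.

We claim that, for $l<k$, the law of $(O_l,v_l)$ is within $o(1)$ in total variation of a law satisfying (5) with $t=t_l$. For $l=0$ this holds because $K^Q\le e^{t_0n}$.

Suppose it holds for $l$, and generate the next link from the nearby law. Doing so does not increase the total variation distance. By Lemma 7, the resulting mutual information $I$ satisfies $I+1=o(t_{l+1}n)$. The information density
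$$\iota=\log\frac{\mathbb P(v_{l+1}\mid O_{l+1})}{\Pi(v_{l+1})}$$
has mean $I$, and its negative part has mean at most $\mathbb Ee^{-\iota}\le1$. Hence $\iota>t_{l+1}n-1$ has probability $o(1)$. On this event, resample $v_{l+1}$ from $\Pi$. The new conditional law is at most $(e^{t_{l+1}n-1}+1)\Pi\le e^{t_{l+1}n}\Pi$. This proves the claim.

For large $N$ and $1\le l<k$, induction gives
$$1/t_l\ge\min\{\sqrt n,\ (\exp_{l-1}\ell)^{28}\}.$$
The base case uses $\exp(\ell^{1/28})\ge\ell^{28}$. The step uses $e^{y^2}\ge e^{28y}$ for $y\ge28$, and $\exp(n^{1/28})\ge\sqrt n$. Since $\exp_{k-2}\ell=N$, we get $t_{k-1}=n^{-1/2}$.

At link $k$, Lemma 7 now bounds the mutual information under the nearby law by $o(1)$. By Pinsker's inequality, the true law of $(O_k,v_k)$ is within $o(1)$ of that of $(O_k,v_k')$. In both distributions, all remaining observations are generated by the same rule from the input of link $k+1$. The result follows. $\square$

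**Lemma 8 (The signal survives).** Let $\lambda=(1-1/K)^3$ and $\zeta>0$. There are constants $s,R$ such that the following hold with probability $1-o(1)$.

(a) The game satisfies Assumption 1 with $L=2$, and $F$ is $(1/K)$-strongly monotone.

(b) For every uncut link $l$ and all $a\in[0,1]$, we have $\|\Phi(aA_lv_{l-1})-\lambda av_l\|_n\le\zeta$, where $\Phi$ acts blockwise.

(c) In every layer before a cut, the unique equilibrium satisfies $\|x_l^*-\lambda^lv_l\|_n\le m\zeta$. This includes all layers of an intact game. In a cut game, $\|x_l^*\|_n\le m\zeta$ for $l>k$.

*Proof.* With probability $1-o(1)$, the Gaussian term in (4) has norm at most $3s\sqrt d$ in every link. By Lemma 6(c) and Chebyshev's inequality, every link also satisfies
$$\frac1n\sum_i\|z_i\|^2\mathbf 1_{\|z_i\|>1}\le E\triangleq\frac{5(K+1)}R.$$
Thus $\|W_l\|\le\sqrt{1+E}+3s\sqrt d\le1+1/K$ for small $s$ and large $R$. It follows that $\|A\|\le1-1/K$. Since $\Phi$ is $1$-Lipschitz, (a) holds.

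If $z_i\in\mathcal B_{u_i}$, then $\Phi(a(1-1/K)^2z_i)=\lambda ae_{u_i}$. Otherwise the difference has norm at most $2\|z_i\|$. So the error in (b) is at most $2\sqrt E+3s\sqrt d$, which can be made less than $\zeta/2$.

At the cut, $\langle v_k',v_k\rangle_n\to0$ in probability and $\Phi(0)=0$. Hence $\|\Phi(aA_{k+1}v_k)\|_n\le\zeta$ for all $a\in[0,1]$. The equilibrium satisfies $x_0^*=v_0$ and $x_l^*=\Phi(A_lx_{l-1}^*)$. These maps are nonexpansive, so errors grow by at most $\zeta$ per layer. This proves (c). $\square$

**Theorem 2 (Lower bounds).** There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $N$.

(i) If $\epsilon\le1/40$, $\eta\le c$ and $d\ge C\eta^{-3}$, then
$$Q_{\rm mon}(N)>\frac N{\log_{\lfloor c/\eta\rfloor}N}.$$

(ii) If $\mu\le1/2$, $\epsilon\le\min\{c,\mu^2\}$ and $d\ge C\mu^{-3}$, then
$$Q_{\rm str}(N)>\frac N{\log_{\lfloor c\mu^{-1}\log(1/\epsilon)\rfloor}N}.$$

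*Proof.* In each case we show that, on the event of Lemma 8, a deterministic threshold separates the acceptable outputs for intact games from those for cut games. A successful algorithm then has output laws at total variation distance at least $1/3-o(1)$. By Proposition 2, it makes more than $N/\log_{k-2}N$ calls.

(i) Let $m=2k+2$ be the largest even integer not exceeding $1/(100\eta)$. Take $K=90k$ and $\zeta=1/(200m)$. Then $\lambda^l\ge0.9$ for all $l<m$. Set $g_i=1+\|y\|^2$ in the layers $l>k$, and $g_i=1$ elsewhere. In a cut game, $\mathrm{PoS}\le1+(m\zeta)^2\le1.01$.

In an intact game, let $x\in X$ satisfy $\mathrm{Gap}(x)\le\eta$, and fix a layer $j>k$. Define $y\in X$ by $y_l=\lambda^lv_l$ for $l<j$, and $y_l=\lambda^lv_l/2$ for $l\ge j$. By Lemma 8(b), $F(y)$ is within $\zeta$ of $-\lambda^jv_j/2$ in layer $j$, and within $\zeta$ of zero in every other layer. Therefore
$$
\eta\ge\langle F(y),x-y\rangle_N\ge\frac nN\cdot\frac{\lambda^j}2\Big(\frac{\lambda^j}2-\langle x_j,v_j\rangle_n\Big)-2\zeta.
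$$
Since $n/N\ge0.9/m$ and $\eta+2\zeta\le1/(50m)$, we obtain $\|x_j\|_n\ge\langle x_j,v_j\rangle_n\ge0.4$. This holds in $m/2$ layers, so $\mathrm{PoS}_\eta\ge1.07$.

The threshold $1.04$ separates the acceptable outputs, and $k-2=\Omega(1/\eta)$.

(ii) Take $K=\lfloor1/\mu\rfloor$ and $m=k+2=\lfloor(K/48)\log(1/\epsilon)\rfloor$. Set $g_i=1+\|y\|^2$ for all players. Then $f$ is $2$-strongly convex and $\mathrm{PoS}=1+\|x^*\|_N^2$. By Lemma 8(c), the PoS is within $2m\zeta$ of
$$
1+\frac nN\sum_{l=0}^{k+1}\lambda^{2l}\quad\text{(intact)},\qquad
1+\frac nN\sum_{l=0}^{k}\lambda^{2l}\quad\text{(cut)}.
$$
Since $\lambda\ge e^{-6/K}$, we have $\lambda^{2k+2}\ge\epsilon^{1/4}$. Since $K\le\epsilon^{-1/2}$ and $\log(1/\epsilon)\le4\epsilon^{-1/4}$, we have $m\le\epsilon^{-3/4}/12$. The two displayed numbers therefore differ by at least $10\epsilon$ for large $N$.

With $\zeta=\epsilon/(2m)$, their midpoint separates the acceptable outputs. Finally, $k-2=\Omega(\mu^{-1}\log(1/\epsilon))$. $\square$

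**Remark 2.** The proof of Proposition 2 reveals complete rows of $A$. Theorem 2 therefore also applies to methods that draw players uniformly at random and evaluate their gradients at arbitrary full profiles, as in [4]. It does not cover methods that know the network in advance, or that use complete rows to decide whom to call next. The dependence of $h$ on $\epsilon$ in the merely monotone case remains open.

**Remark 3.** Two nearby problems need $\Omega(N)$ calls. Take $X_i=[-1,1]$ and $F(x)=x-\theta$, with $\theta\in\{\pm1\}^N$.

First, $\mathrm{Gap}(x)\ge\|x-\theta\|_N^2/4$. For uniform $\theta$, finding a point with small constant gap thus requires calling a constant fraction of the players.

Second, the network form of the social cost in (2) cannot simply be dropped. By the Gilbert–Varshamov bound, there are a constant $c>0$ and a binary linear code $\mathcal K\subset\{\pm1\}^N$ of size at most $2^{N/10}$ whose uniform distribution is $\lfloor cN\rfloor$-wise uniform. Take the known convex cost
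$$f(x)=1+\max_{v\in\mathcal K\cup\{0\}}\langle v,x\rangle_N.$$
The PoS equals $2$ for $\theta\in\mathcal K$. For uniform $\theta$, Hoeffding's inequality shows that it is at most $3/2$ with probability $1-o(1)$. No algorithm making $\lfloor cN\rfloor$ calls can distinguish a uniform codeword from a uniform $\theta$.
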